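# Learning an Optimal Assortment under Markov Chain Choice: Tight Sample Complexity and Nearly Linear-Time Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many customers a seller must observe to find an $\varepsilon$-optimal assortment of $n$ products under an unknown Markov chain choice model. In this model a customer walks among the products until she meets an offered one, and only her purchase is observed. We show that $\tilde\Theta(n^2/\varepsilon^2)$ customers are necessary and sufficient. The upper bound holds for every chain and every $\varepsilon$. It needs no identifiability assumption, has no burn-in term, and costs $O(n)$ operations per customer. For a known chain, the problem is that of optimal stopping, and we solve it with polylogarithmically many policy evaluations. This gives a nearly linear-time algorithm that does not require reversibility.

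## 1 Introduction

In assortment optimization, a seller shows a subset of her products to each customer, who buys at most one of them. Withdrawing a product may divert its demand to a more profitable one or may lose the sale, so the best subset depends on how customers substitute. We focus on the *Markov chain choice model* (Blanchet, Gallego, and Goyal 2016), in which substitution follows an arbitrary Markov chain on the products. We ask how many customers must be observed before a near-optimal assortment can be named.

The model contains the multinomial logit (MNL) model, and its optimal assortment can be computed in polynomial time when the chain is known. Learning is harder because the walk is hidden. Offered products conceal the products behind them, and some transitions cannot be identified at all. For instance, if every customer starts at product 1 and then moves to product 2, no experiment reveals the probability of returning from 2 to 1.

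Gupta and Hsu (2017) identify the parameters from exact choice probabilities under regularity conditions, and leave sample complexity to future work. Li et al. (2025) give an explore-then-commit algorithm that estimates the parameters by solving linear systems. Guarantees obtained through parameter recovery depend on the conditioning of the chain. To the best of our knowledge, the optimal sample complexity of finding a good assortment has remained open. Our contributions are the following:

- We give an algorithm, Stocked Threshold Greedy (STG), that finds an $\varepsilon$-optimal assortment under any chain from $\tilde O(n^2/\varepsilon^2)$ customers.
- We prove an $\Omega(n^2/\varepsilon^2)$ lower bound. The minimax simple regret is therefore $\tilde\Theta(\min\{1,n/\sqrt T\})$ at every horizon $T$.
- For a known chain, we find an $\varepsilon$-optimal assortment with $\mathrm{polylog}(n/\varepsilon)$ policy evaluations. The best general bound we know of is $\tilde O(\sqrt n)$ linear solves, by interior-point methods.

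## 2 Related work

Under MNL choice, regret $\tilde O(\sqrt{nT})$ is achievable (Agrawal et al. 2019), and the dependence on $n$ disappears without a capacity constraint (Chen, Wang, and Zhou 2018). For Markov chain choice, Gallego and Lu (2021) combine a greedy method with explore-then-commit learning. Li et al. (2025) treat constrained assortments, which we do not.

STG builds on the exact algorithm of Désir et al. (2020), which repeatedly adds the product with the largest externality-adjusted revenue. It also uses decreasing thresholds (Badanidiyuru and Vondrák 2014), simultaneous random perturbations (Spall 1992), estimation of value increments (Sidford et al. 2018), and binary-indexed sums (Fenwick 1994). The new parts are an experiment with artificial stock-outs that estimates all adjusted revenues at once, and a bound on the customers that this experiment fails to cover.

With a known chain, the problem is a linear program (Feldman and Topaloglu 2017). The algorithm of Désir et al. and policy iteration (Bokanowski, Maroso, and Zidani 2009) each use $O(n)$ policy evaluations. For the symmetric analogue, which corresponds to reversible chains, Vladu (2025) needs $\tilde O(n^{1/3})$ linear solves, and Chen, Peng, and Wang (2021) obtain nearly linear time using the structure of undirected graphs. Our planner follows the general "ruin and recreate" pattern of Schrimpf et al. (2000).

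## 3 Problem Formulation

There are $n\ge2$ products with known revenues $r(i)\in[0,1]$, and an absorbing no-purchase state $0$. A customer is a path $\omega$ of a Markov chain on $\{0,\dots,n\}$ with initial law $\lambda$ and transition matrix $\rho$. Both are arbitrary and unknown.

For $S\subseteq[n]$, let $X_S$ be the first state of the path that lies in $S$, or $0$ if there is none. Every function on products is extended by $f(0)=0$. The revenue of $S$ is $R(S)=\mathbb E\,r(X_S)$, and $R^*=\max_S R(S)$. In each round, the learner chooses $S$ and observes $X_S$ for an independent customer.

**Definition 1.** A learner is *$(\varepsilon,\delta)$-correct with budget $T$* if, on every instance, it serves at most $T$ customers and returns a set $\hat S$ such that $R(\hat S)\ge R^*-\varepsilon$ with probability at least $1-\delta$. Its *simple regret* is $R^*-\mathbb E R(\hat S)$.

Write $\mathbb E_i$ and $\mathbb P_i$ for a path started at $i$, and define
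$$\Pi_Sf(i)=\mathbb E_i f(X_S),\qquad a_S=(I-\Pi_S)r.$$
The *advantage* $a_S(i)\in[-1,1]$ is the gain from selling $i$ instead of letting the customer walk on to $S$. It vanishes on $S$.

**Lemma 1.** Let $J\subseteq S$.

1. For every event $A$ determined by the path up to its first visit to $S$, $\;\mathbb E[\Pi_Jf(X_S);A]=\mathbb E[f(X_J);A]$.
2. $\Pi_S\Pi_J=\Pi_J$, and hence $(I-\Pi_S)(I-\Pi_J)=I-\Pi_S$.
3. $a_J=a_S+\Pi_Sa_J$ and $R(S)=R(J)+\mathbb E\,a_J(X_S)$. In particular, if $a_J\ge0$ on $S$, then $a_S\le a_J$ everywhere and $R(S)\ge R(J)$.

*Proof.* A path visits $S$ no later than $J$, and $X_S=0$ implies $X_J=0$. The strong Markov property gives item 1 for every initial law, and item 2 follows. For item 3, apply items 2 and 1 to $r$. ∎

The following lower bound is proved in Appendix A.

**Theorem 1.** Every learner with budget $T$ has simple regret at least $\frac3{16}\min\{\frac12,\frac{n-1}{8\sqrt T}\}$ on some instance. For $\varepsilon\le1/64$, every $(\varepsilon,1/4)$-correct learner has $T>\left(\frac{n-1}{256\,\varepsilon}\right)^2$.

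## 4 The STG algorithm

STG grows a set $J$ by adding the products whose estimated advantage exceeds a threshold. The threshold falls from $1$ to $0$ in steps of order $\varepsilon$.

To estimate advantages, STG offers $J$ without limit and stocks one unit of each product in a random set. A unit of $i$ that sells reduces the expected revenue collected from $J$ by $\Pi_Jr(i)$. These effects add exactly, however strongly the stocked products compete with one another.

### 4.1 The STG pseudo-code

Let $\varepsilon,\delta\in(0,1/2]$. Let $K$ be the power of two in $[2/\varepsilon,4/\varepsilon)$, and set
$$\theta_k=\frac kK,\qquad L=\Big\lceil c\ln\frac n{\varepsilon\delta}\Big\rceil,\qquad \alpha=\frac{\varepsilon}{270\,nL^4},$$
where $c$ is a sufficiently large absolute constant. Let $\bar M$ be the least power of two with $\alpha\bar M\ge2$, and let $\mathcal M=\{1,2,4,\dots,\bar M/2\}$. For large $c$, both $1+\log_2\bar M$ and $1+\log_2K$ are at most $L$.

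For each batch size $M\in\mathcal M$, STG keeps offer probabilities $p^M_i$, initially $1/M$, and a set $F^M$ of *dropped* products, initially empty. They are never reset.

> **Tune$(J,M)$.** Repeat the following pass until a pass changes nothing.
>
> 1. Serve $M$ customers. Offer each of them $J$, together with each $i\notin J$ independently with probability $p^M_i$.
> 2. For every $i\notin J\cup F^M$ that sold fewer than $L$ times, double $p_i^M$ if $p_i^M<1$, and otherwise put $i$ in $F^M$.

> **Probe$(J,f,M,\hat v)$.** Let $C=[n]\setminus(J\cup F^M)$. One *trial* consists of the following steps.
>
> 1. Draw independent uniform signs $s_i$ for $i\in C$.
> 2. Stock one unit of each $i$ with $s_i=+1$ and serve $M$ customers. Offer each of them $J$, together with each still unsold unit $i$ independently with probability $p^M_i$. Let $Y^+$ be the sum of $f$ over the purchases that lie in $J$.
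> 3. Discard unsold units and repeat step 2 for the products with $s_i=-1$, obtaining $Y^-$.
> 4. Record $s_i(Y^--Y^+)$ for each $i\in C$.
>
> Run $L$ groups of $b=\lceil48\hat v/(\alpha^2M)\rceil$ trials. For each $i\in C$, return the median $\hat h^M(i)$ of the $L$ group averages.

If $k$ is not a power of two, its *parent* $k'$ is $k$ plus the largest power of two dividing $k$.

> **Algorithm 1: STG.** Set $J_K=\emptyset$. For $k=K,K-1,\dots,1$:
>
> 1. Let $f_k=r$ if $k$ is a power of two, and $f_k=\hat a_{k'}$ otherwise.
> 2. Offer $J_k$ to $LK$ customers. Let $\hat v_k$ be $4/K$ plus twice the average of $f_k(X_{J_k})^2$.
> 3. For each $M\in\mathcal M$, call Tune$(J_k,M)$ and then Probe$(J_k,f_k,M,\hat v_k)$.
> 4. For $i\notin J_k$, let $M_k(i)$ be the least $M\in\mathcal M$ with $i\notin F^M$, or $\bar M$ if there is none. With $\hat h^{\bar M}=0$, set
> $$\hat a_k(i)=f_k(i)-\hat h^{M_k(i)}(i),\qquad e_k(i)=L\alpha M_k(i).$$
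> Set $\hat a_k=0$ on $J_k$.
> 5. Call $i\notin J_k$ *eligible* if $e_k(i)\le\theta_k/8$. Let $D_k$ be the set of eligible $i$ with $\hat a_k(i)\ge\theta_k$, and set $J_{k-1}=J_k\cup D_k$.
>
> Return $J_0$.

STG returns an arbitrary set if it is about to exceed the budget of Theorem 2.

**Remark 1.** STG never estimates $\lambda$ or $\rho$. It only estimates vectors of the form $\Pi_Jf$, which is why identifiability plays no role.

### 4.2 Finite-time analysis of STG

**Theorem 2.** For all $\varepsilon,\delta\in(0,1/2]$, STG is $(\varepsilon,\delta)$-correct with budget
$$O\!\left(\frac{n^2}{\varepsilon^2}\log^{11}\frac n{\varepsilon\delta}\right),$$
and it performs $O(n)$ arithmetic operations per customer, amortized.

*Outline (the complete proof is in Appendix B).* The cost of Probe is governed by $\mathbb E f_k(X_{J_k})^2$. Because STG estimates increments, this quantity is bounded by a multiple of the revenue gained since the parent step. These gains telescope, so all $K$ steps together cost only a logarithmic factor more than one full estimate.

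A product that is hard to sell gets a large error radius $e_k(i)$. We show that the largest radius a customer can reach, over the whole run, has expectation $O(\varepsilon)$. Finally, we compare $J_k$ with an optimal set. Each customer is charged for estimation errors only once, at the step when $J_k$ first intercepts her on the way to that set.

Taking $\delta=\varepsilon$, Theorems 1 and 2 show that the minimax simple regret is $\tilde\Theta(\min\{1,n/\sqrt T\})$ for all $n$ and $T$. They also locate the horizon at which cumulative regret can become sublinear. Running STG and then committing gives cumulative regret $\tilde O(n^{2/3}T^{2/3})$. Applying Theorem 1 to a uniformly chosen offered set gives cumulative regret $\Omega(T)$ whenever $T=O(n^2)$.

## 5 Planning with a Known Chain

We use the classical theorem on optimal stopping of finite chains (Dynkin 1963): there is a set $S^*$ such that $g:=\Pi_{S^*}r$ satisfies $g\ge\Pi_Sr$ pointwise for every $S$.

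An *evaluation* of $J$ returns any vector $\hat a_J$ with $\|\hat a_J-a_J\|_\infty\le\eta:=\varepsilon/16$. This amounts to one approximate linear solve. A plain threshold sweep needs order $1/\varepsilon$ evaluations. The next algorithm instead refines a coarse solution by deleting random members and repairing the damage.

> **Fill$(\sigma)$.** For $t=23,22,\dots,5$, evaluate $J$ and add every $i\notin J$ with $\hat a_J(i)\ge t\sigma/8$.
>
> **Thin$(\sigma)$.** Put each member of $J$ in a set $U$ independently with probability $1/8$, and let $J'=J\setminus U$. For $\theta=\frac12,\frac14,\dots$, as long as $\theta\ge\sigma$, evaluate $J'$ and add to it every $i\in U\setminus J'$ with $\hat a_{J'}(i)\ge\theta$. Then set $J=J'$.
>
> **Algorithm 2.** Let $\Lambda=\lceil\log_{4/3}(1/\varepsilon)\rceil$, $Q=\lceil16\ln(n\Lambda/\delta)\rceil$ and $J=\emptyset$. For $\sigma=1,\frac34,\dots,(\frac34)^{\Lambda-1}$, call Fill$(\sigma)$, and then repeat $Q$ times the pair Thin$(\sigma)$, Fill$(\sigma)$. Return $J$.

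**Theorem 3.** For every chain and all $\varepsilon,\delta\in(0,1/2]$, Algorithm 2 uses
$$O\!\left(\log^2\frac1\varepsilon\cdot\log\frac{n\Lambda}\delta\right)$$
evaluations. With probability at least $1-\delta$, it returns $J$ with $\Pi_Jr\ge g-\varepsilon$ at every state. In particular, $R(J)\ge R^*-\varepsilon$ for every $\lambda$.

*Outline (the complete proof is in Appendix C).* Call $i$ bad if $g(i)-r(i)>3\sigma/4$. A maximum principle shows that Fill never adds a bad product, and that deleting a single bad member does little damage. Thin therefore removes each bad member with constant probability.

To obtain a running time, we use the following consequence of the M-matrix solver of Ahmadinejad et al. (2019), which builds on Cohen et al. (2018). Let $P\ge0$ be a $d\times d$ matrix with spectral radius below $1$ and $\|(I-P)^{-1}\|_\infty\le H$, and let $\|y\|_\infty\le1$. Then $(I-P)^{-1}y$ can be computed to entrywise accuracy $\eta$, with probability $1-\delta$, in $(\mathrm{nnz}(P)+d)\,\mathrm{polylog}(dH/(\eta\delta))$ operations.

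**Corollary 1.** Suppose that from every product the expected time to reach $0$ is at most a given $H$. Then a set as in Theorem 3 can be computed with probability $1-\delta$ in $(\mathrm{nnz}(\rho)+n)\,\mathrm{polylog}(nH/(\varepsilon\delta))$ operations.

*Proof.* On $N=[n]\setminus J$, the vector $\Pi_Jr$ equals $(I-\rho_{NN})^{-1}\rho_{NJ}r_J$. The row sums of the inverse are expected exit times from $N$, so they are at most $H$. Use the solver for each evaluation and take a union bound. ∎

The corollary includes optimal stopping with discount factor $\gamma$, for which $H=1/(1-\gamma)$.

## 6 Conclusions and Future Work

An $\varepsilon$-optimal assortment can be learned efficiently under any Markov chain choice model from $\tilde O(n^2/\varepsilon^2)$ customers, and this is tight up to logarithms. When the chain is known, polylogarithmically many policy evaluations suffice.

We have not optimized the logarithmic factors. This paper does not determine the minimax cumulative regret for $T\gg n^2$, because STG explores with assortments that may be far from optimal. Its experiments may also offer many products at once, so they do not apply under a display limit.

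## Appendix A: Proof of Theorem 1

We use Assouad's method, as is standard for linear bandits (Dani, Hayes, and Kakade 2008). Let $m=n-1$, $0<\Delta\le\min\{\frac12,\frac m{8\sqrt T}\}$ and $s\in\{\pm1\}^m$. The instance is as follows.

- Each product $i\le m$ has revenue $1/2$ and $\lambda_i=1/(2m)$. It leads to product $n$ with probability $\frac12+s_i\Delta$, and to $0$ otherwise.
- Product $n$ has revenue $1$ and leads to $0$.
- $\lambda_n=\lambda_0=1/4$.

The set $\{n\}\cup\{i:s_i=-1\}$ is optimal. Let $\phi$ be the fraction of $i\le m$ on which $\hat S$ disagrees with it. Adding product $n$ never lowers revenue, so $R^*-R(\hat S)\ge\Delta\phi/2$.

If $n$ is not offered, the observation does not depend on $s$. If it is offered, flipping $s_i$ changes only the probabilities of outcomes $n$ and $0$. Each changes by at most $\Delta/m$, and each is at least $1/4$. The KL divergence per customer is at most the $\chi^2$ divergence, and so at most $8\Delta^2/m^2$.

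By the chain rule and Pinsker's inequality, the two laws of $\hat S$ are within total variation $2\Delta\sqrt T/m\le1/4$. Averaging over uniform $s$ gives $\mathbb E\phi\ge3/8$, which proves the first claim.

If $T\le(m/(256\varepsilon))^2$ and $\varepsilon\le1/64$, we may take $\Delta=32\varepsilon$. An $(\varepsilon,1/4)$-correct learner would then have $\mathbb E\phi\le\frac1{16}+\frac14<\frac38$, a contradiction. ∎

## Appendix B: Proof of Theorem 2

Write $\Pi_k=\Pi_{J_k}$, $a_k=a_{J_k}$ and $v_k=\mathbb Ef_k(X_{J_k})^2$. Larger indices come earlier in time. The sets $F^M$ only grow, so $M_k(i)$ and $e_k(i)$ are nondecreasing in time.

In a pass of Tune, let $x_i$ be the probability that one customer buys $i$. We call the following events *failures*.

- **(F1)** In a pass of Tune, some $i\notin J\cup F^M$ sells fewer than $L$ times although $x_i>2L/M$, or at least $L$ times although $x_i<L/(2M)$.
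- **(F2)** $\hat v_k\notin[v_k,\,4v_k+20/K]$.
- **(F3)** A call of Probe has $|\hat h^M(i)-\Pi_Jf(i)|>\alpha M$ for some $i\in C$.

By Chernoff bounds, (F1) has conditional probability at most $ne^{-L/6}$ per pass.

If $|f_k|\le2$ on $J_k$, then (F2) has conditional probability at most $2e^{-L/8}$. Indeed, the empirical average exceeds $2\max\{v_k,4/K\}$ with probability at most $e^{-L/3}$. If $v_k\ge4/K$, it is below $v_k/2$ with probability at most $e^{-L/8}$. If $v_k<4/K$, then $\hat v_k\ge v_k$ always.

**Lemma 2 (one probe).** Given a history without failure, a call of Probe causes (F3) with probability at most $nLb\,e^{-L/2}+ne^{-L/4}$.

*Proof.* The last pass of Tune changed nothing, so $x_i\ge L/(2M)$ for all $i\in C$. In a trial, the competitors of $i$ can be coupled to be a subset of those in that pass. While its unit is in stock, $i$ is therefore bought with probability at least $x_i$ per customer. Hence each unit remains unsold with probability at most $e^{-L/2}\le1/2$.

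Let $h=\Pi_Jf$ and $v=\mathbb Ef(X_J)^2\le\hat v$. Every offered set contains $J$, and $h^2\le\Pi_J(f^2)$ by Jensen's inequality. By Lemma 1(1), given the signs and the past, each purchase $X$ satisfies
$$\mathbb E\,h(X)=\mathbb Ef(X_J),\qquad \mathbb E\,h(X)^2\le v.\tag{1}$$

Let $\Gamma$ be the sum of $h$ over all purchases of the second batch, minus the same sum for the first batch. The batches have equal length. By (1), given $s$, $\Gamma$ is a sum of $2M$ martingale differences, so $\mathbb E[\Gamma\mid s]=0$ and $\mathbb E[\Gamma^2\mid s]\le2Mv$. Define
$$W=\Gamma+\sum_{j\in C}s_jh(j).$$
Since $h=f$ on $J$, we have $Y^--Y^+=W$ whenever all units sell. Moreover, $\mathbb E[s_iW]=h(i)$.

Each $j\in C$ sells during the trial with probability at least $1/2$. Summing the second part of (1) over the $2M$ customers thus gives $\frac12\sum_{j\in C}h(j)^2\le2Mv$. Therefore
$$\mathbb EW^2=\mathbb E\Gamma^2+\sum_{j\in C}h(j)^2\le6Mv.$$

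An average of $b$ independent copies of $s_iW$ has variance at most $\alpha^2M^2/8$. By Chebyshev's inequality, it is within $\alpha M$ of $h(i)$ with probability at least $7/8$. By Hoeffding's inequality, the median of $L$ such averages is this close except with probability $e^{-L/4}$. A union bound over $i$ and over unsold units finishes the proof. ∎

The *ancestors* of $k$ are $k,k',k'',\dots$, ending at the first power of two. There are at most $L$ of them, and all lie in $[k,2k)$. Define
$$\nu_k=\hat a_k-(I-\Pi_k)f_k,\qquad \xi_k=\sum_{l\text{ ancestor of }k}\nu_l.$$
Note that $\nu_k=0$ on $J_k$.

**Lemma 3 (tracking).** If there is no failure before step $k$, then:

1. $|f_k|\le2$ on $J_k$. If $k$ is a power of two, then $v_k\le1$. Otherwise, $v_k\le5\,(R(J_k)-R(J_{k'}))$.

If step $k$ has no failure either, then:

2. $\hat a_k-a_k=\xi_k-\Pi_k\xi_k$.
3. $|\xi_k(i)|\le e_k(i)$ for $i\notin J_k$, and $|\xi_k(j)|\le\min\{e_l(j),\theta_k/4\}$ for $j\in D_l$ with $l>k$.
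4. $|\hat a_k(i)-a_k(i)|\le\theta_k/2$ for eligible $i$. Consequently, $a_k\ge\theta_k/2$ on $D_k$, $\;a_{k-1}\le a_k$ everywhere, and $R(J_{k-1})\ge R(J_k)$.

*Proof.* We use induction in time.

*Item 1.* This is clear for powers of two. Otherwise, $f_k=\hat a_{k'}$ vanishes on $J_{k'}$. Let $j\in D_l$ with $k<l\le k'$. Since $j$ is eligible at step $l$, it was eligible at step $k'$. Item 4 for earlier steps gives
$$|f_k(j)-a_{k'}(j)|\le\theta_{k'}/2,\qquad a_{k'}(j)\ge a_l(j)\ge\theta_l/2\ge\theta_{k'}/4.$$
Thus $|f_k(j)|\le\min\{3/2,\,3a_{k'}(j)\}$, and so $f_k^2\le5a_{k'}$ on $J_k$. Now apply Lemma 1(3).

*Item 2.* We have $\nu_k=(I-\Pi_k)\nu_k$, so $\hat a_k=(I-\Pi_k)(f_k+\nu_k)$. Here $f_k$ is either $r$ or, by induction, $(I-\Pi_{k'})(r+\xi_{k'})$. Lemma 1(2) gives $\hat a_k=(I-\Pi_k)(r+\xi_k)$.

*Item 3.* For $l\ge k$ and $i\notin J_l$, we have $|\nu_l(i)|\le\alpha M_l(i)$. If $M_l(i)<\bar M$, this holds because (F3) did not occur. Otherwise it follows from item 1 and $\alpha\bar M\ge2$. Summing over ancestors and using the monotonicity of $M_l(i)$ gives the first bound.

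For $j\in D_l$, only ancestors that are at least $l$ contribute, so $|\xi_k(j)|\le e_l(j)\le\theta_l/8$. If $l\ge2k$, there are no such ancestors and $\xi_k(j)=0$. If $l<2k$, then $\theta_l/8\le\theta_k/4$.

*Item 4.* By items 2 and 3, the error is at most $\theta_k/8+\theta_k/4$. The rest follows from the definition of $D_k$ and Lemma 1(3). ∎

**Lemma 4 (budget).** Up to its first failure, STG serves $O(L^3/\alpha^2)$ customers. With probability at least $1-\delta$, there is no failure.

*Proof.* For a fixed value of $k'-k$, the intervals $(k,k']$ are disjoint. The revenues $R(J_k)$ are monotone and lie in $[0,1]$. There are at most $L$ values of $k'-k$ and at most $L$ powers of two. Lemma 3(1) therefore gives $\sum_kv_k\le6L$, and so $\sum_k\hat v_k\le24L+20$.

The calls of Probe serve at most
$$\sum_k\sum_{M\in\mathcal M}2L\Big(M+\frac{48\hat v_k}{\alpha^2}\Big)=O\Big(KL\bar M+\frac{L^3}{\alpha^2}\Big)$$
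customers. For each $M$, at most $nL$ passes of Tune change something, and at most $K$ passes change nothing. Hence Tune serves at most $(nL+K)\bar M$ customers in total. Line 2 of STG serves at most $LK^2$. Since $\bar M\le4/\alpha$ and $K,nL\le1/\alpha$, the first claim follows.

Sum the conditional failure probabilities up to the first failure. The result is $O(nL^3\alpha^{-2}e^{-L/8})$, which is at most $\delta$ when $c$ is large enough. ∎

Since $L^3/\alpha^2=O(n^2L^{11}/\varepsilon^2)$, this is the stated budget. Drawing an offered set and recording a trial each take $O(n)$ operations, and these dominate the running time.

From now on, fix a run without failure. All probabilities refer to one fresh path $\omega$. Say that $\omega$ *reaches $i$ before $J$* if $i\notin J$ and $\omega$ visits $i$ without having visited $J$. Let
$$\mathcal E(\omega)=\max\{e_k(i):1\le k\le K,\ \omega\text{ reaches }i\text{ before }J_k\},$$
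with $\max\emptyset=0$.

**Lemma 5 (coverage).** $\mathbb E\,\mathcal E\le5nL^4\alpha=\varepsilon/54$.

*Proof.* Fix $M$, and consider the successive values of the pair $(J,p)$ during the run, where $p=p^M$. Both components only grow. For $i\notin J$, let
$$\varphi_i(\omega)=p_i\,\mathbf 1\{\omega\text{ reaches }i\text{ before }J\}\prod_j(1-p_j),$$
where $j$ ranges over the distinct products visited before the first visit to $i$. This is the probability that the customer $\omega$ buys $i$ under the offers of Tune.

For each value $q$ taken by $p_i$, let $\psi_{i,q}$ be $\varphi_i$ at the first moment when $p_i=q$. By monotonicity, $\varphi_i\le\psi_{i,q}$ for as long as $p_i=q$. For the initial value of $p_i$, $\;\mathbb E\psi_{i,q}\le1/M$. Every other value arises by doubling after a pass with $x_i\le2L/M$, so $\mathbb E\psi_{i,q}\le4L/M$.

Suppose $\mathcal E(\omega)\ge2L\alpha M$. Then, at some step $k$, $\omega$ reaches a product of $F^M$ before $J_k$. That product is offered with probability $1$, so $\omega$ surely buys something outside $J_k$. At that moment,
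$$1=\sum_{i\notin J_k}\varphi_i(\omega)\le\sum_{i,q}\psi_{i,q}(\omega).$$
The last sum does not depend on $k$ and has at most $nL$ terms. Hence $\mathbb P(\mathcal E\ge2L\alpha M)\le4nL^2/M$.

Finally, $\mathcal E/(L\alpha)$ is zero or a power of two not exceeding $\bar M$. Therefore
$$\mathbb E\,\mathcal E\le L\alpha\Big(1+\sum_{M\in\mathcal M}M\,\mathbb P(\mathcal E\ge2L\alpha M)\Big)\le L\alpha(1+4nL^3).\qquad∎$$

**Completion of the proof.** Fix an optimal assortment $S^*$. For $0\le k\le K$, define
$$Z_k=X_{J_k\cup S^*},\qquad G_k=\{Z_k\in S^*\setminus J_k\},$$
and for $k\ge1$ define $B_k=\{Z_{k-1}\in D_k\}$. We have $G_{k-1}\subseteq G_k$ and $B_k\cap G_k\subseteq G_k\setminus G_{k-1}$. Hence the events $G_0,\,B_1\cap G_1,\dots,B_K\cap G_K$ are disjoint.

If $X_{J_k}=j\in D_l$, then $\omega$ reaches $j$ before $J_l$. Lemma 3(3) thus gives, for $k\ge1$,
$$|\xi_k(X_{J_k})|\le\min\{\mathcal E,\theta_k/4\}.\tag{2}$$

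*Products left out.* We claim that, for $k<K$ and $j\notin J_k$,
$$a_k(j)\le\theta_{k+1}+24\,e_{k+1}(j)+\Pi_{k+1}|\xi_{k+1}|(j).\tag{3}$$
If $j$ was eligible at step $k+1$, then $\hat a_{k+1}(j)<\theta_{k+1}$, and (3) follows from Lemma 3(2–4).

Otherwise, let $l\ge k+1$ be the earliest step at which $j$ was ineligible. If $l=K$, then $a_k(j)\le1<8e_K(j)$. If $l<K$, then $j$ was eligible but not added at step $l+1$, so
$$a_k(j)\le a_{l+1}(j)\le\tfrac32\theta_{l+1}\le3\theta_l<24\,e_l(j).$$
Since $e_l(j)\le e_{k+1}(j)$, this proves (3).

Let $A\subseteq G_k$ be determined by the path up to its first visit to $J_k\cup S^*$. On $A$, the path reaches $Z_k$ before $J_{k+1}$. Combining (3), Lemma 1(1) and (2) yields
$$\mathbb E[a_k(Z_k);A]\le\mathbb E[\theta_{k+1}+25\,\mathcal E;A].\tag{4}$$
This also holds for $k=K$, because $\theta_{K+1}>1$.

*Products added.* On $D_k$ we have $a_k\ge\theta_k-e_k-\Pi_k|\xi_k|$. By Lemma 1(1),
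$$\mathbb E[a_k(Z_{k-1});B_k]\ge\mathbb E\big[\theta_k-e_k(Z_{k-1})-|\xi_k(X_{J_k})|;\,B_k\big].$$
By eligibility and (2), the integrand on the right is nonnegative on $B_k$. It is also at least $\theta_k-2\mathcal E$ there. Therefore
$$\mathbb E[a_k(Z_{k-1});B_k]\ge\mathbb E[\theta_k-2\mathcal E;\,B_k\cap G_k].\tag{5}$$

*Summation.* Outside $B_k$ we have $Z_{k-1}=Z_k$, and outside $G_k$ we have $a_k(Z_k)=0$. Apply Lemma 1(3), then (4) with $A=B_k\cap G_k$, and then (5):
$$R(J_k\cup S^*)-R(J_{k-1}\cup S^*)=\mathbb E[a_k(Z_k)-a_k(Z_{k-1});B_k]\le\mathbb E\big[\tfrac1K+27\mathcal E;\,B_k\cap G_k\big].$$
Similarly, (4) with $A=G_0$ gives
$$R(J_0\cup S^*)-R(J_0)=\mathbb E[a_0(Z_0);G_0]\le\mathbb E\big[\tfrac1K+25\mathcal E;\,G_0\big].$$
Add these inequalities. Since $J_K=\emptyset$ and the events are disjoint, Lemma 5 gives
$$R^*-R(J_0)\le\frac1K+27\,\mathbb E\,\mathcal E\le\varepsilon.\qquad∎$$

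## Appendix C: Proof of Theorem 3

Let $u=g-r$. It is nonnegative, since $r=\Pi_{[n]}r$, and it vanishes on $S^*$.

**Lemma 6 (maximum principle).** Let $x,y\ge0$. If $u\le x$ on $J$ and $a_J\le y$ everywhere, then $g-\Pi_Jr=u+a_J\le\max\{x,y\}$ everywhere.

*Proof.* By Lemma 1(2), the function $\Pi_{S^*}r-\Pi_Jr$ is fixed by $\Pi_{J\cup S^*}$. It equals $u$ on $J$, equals $a_J$ on $S^*$, and vanishes at $0$. ∎

Fix a scale $\sigma$ used by Algorithm 2. Then $\sigma>\varepsilon$, so $\eta\le\sigma/16$. Call $i$ *bad* if $u(i)>3\sigma/4$. Call $J$ *filled* if $u\le\sigma$ on $J$ and $a_J\le3\sigma/4$ everywhere.

**Lemma 7.** If $u\le\sigma$ on $J$ and $a_J\le3\sigma$ everywhere, then Fill$(\sigma)$ adds no bad product and leaves $J$ filled.

*Proof.* We show by induction that, before the step with threshold $\theta=t\sigma/8$, we have $u\le\sigma$ on $J$ and $a_J\le\theta+\sigma/8+\eta$. This holds for $t=23$.

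A product $i$ added in this step has $a_J(i)\ge\theta-\eta>0$. By Lemma 6 and $\theta\ge5\sigma/8$,
$$u(i)\le\max\{\sigma,\theta+\tfrac\sigma8+\eta\}-\theta+\eta\le\max\{\tfrac{3\sigma}8+\eta,\tfrac\sigma8+2\eta\}\le\tfrac\sigma2.$$
By Lemma 1(3), the additions increase no advantage, so $a_J\le\theta+\eta$ afterwards. This continues the induction. After the last step, $a_J\le5\sigma/8+\eta\le3\sigma/4$. ∎

**Lemma 8.** If $J$ is filled and $i\in J$ is bad, then $a_{J\setminus\{i\}}(i)\le\sigma/4$.

*Proof.* Let $\beta=a_{J\setminus\{i\}}(i)$, and assume $\beta>0$. By Lemma 1(3), for every $j$,
$$a_{J\setminus\{i\}}(j)=a_J(j)+\beta\,\mathbb P_j(X_J=i)\le\tfrac34\sigma+\beta.$$
Lemma 6, applied to $J\setminus\{i\}$, gives $u(i)+\beta\le\max\{\sigma,\frac34\sigma+\beta\}$. Since $u(i)>\frac34\sigma$, we must have $u(i)+\beta\le\sigma$, and so $\beta\le\sigma/4$. ∎

**Lemma 9.** If $J$ is filled, then Thin$(\sigma)$ produces $J'\subseteq J$ with $a_{J'}\le3\sigma$. Each bad member of $J$ is absent from $J'$ with probability at least $1/16$.

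*Proof.* Restored products have positive advantage, so advantages do not increase during the sweep. Hence $a_{J'}\le2\theta+\eta$ on $J$ before the step with threshold $\theta$, and $a_{J'}\le\theta+\eta$ on $J$ after it.

At the end, $a_{J'}\le2\sigma+\eta$ on $J$. This also holds if the sweep is empty, because then $\sigma>1/2$. By Lemma 1(3),
$$a_{J'}=a_J+\Pi_Ja_{J'}\le\tfrac34\sigma+2\sigma+\eta\le3\sigma.$$

Let $i\in J$ be bad, and put $\chi=\mathbb P_i(X_{J\setminus\{i\}}\in U)$. This is a function of $U\setminus\{i\}$ with mean at most $1/8$. By Markov's inequality and independence, the event $\{i\in U,\ \chi\le1/4\}$ has probability at least $1/16$.

On this event, consider a step $\theta$ at whose start $i\notin J'$. Then $J'\subseteq J\setminus\{i\}$, and $a_{J'}$ vanishes on $J\setminus U$. Lemmas 1(3) and 8 give
$$\hat a_{J'}(i)\le a_{J\setminus\{i\}}(i)+\mathbb E_i\,a_{J'}(X_{J\setminus\{i\}})+\eta\le\frac\sigma4+\frac{2\theta+\eta}4+\eta<\theta,$$
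where we used $\theta\ge\sigma\ge16\eta$. So $i$ is never restored. ∎

**Completion of the proof.** We claim that each scale $\sigma$ starts with $u\le\sigma$ on $J$ and $a_J\le\sigma$ everywhere, except on events of total probability at most $\delta$. This holds for $\sigma=1$ and $J=\emptyset$.

Suppose it holds at scale $\sigma$. By Lemmas 7 and 9, $J$ is filled after every call of Fill, and a bad product that is absent after Thin does not return during this scale. The probability that some bad member survives all $Q$ repetitions is at most $n(15/16)^Q\le\delta/\Lambda$. If none survives, the claim holds for $3\sigma/4$.

After all $\Lambda$ scales, Lemma 6 gives $g-\Pi_Jr\le(3/4)^\Lambda\le\varepsilon$ with probability at least $1-\delta$. Each call of Fill uses $19$ evaluations, and each call of Thin uses at most $\log_2(1/\varepsilon)$. The total is $O(\Lambda Q\log(1/\varepsilon))$. ∎
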